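# Learning Mixtures of Linear Systems from the Second Moment Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment methods for mixtures of linear dynamical systems decompose a third-order tensor of Markov parameters, because a matrix has no unique decomposition into rank-one terms. We show that this step is unnecessary when the systems have known finite order. For generic single-input systems of order $n\ge3$, the $L\times L$ second-moment matrix determines the poles and zeros of about $L^2/(4n)$ components, which can far exceed its rank. We find the exact threshold for every $n$ and $L\ge 2n$. For orders one and two it is only linear in $L$. We also give polynomial-time algorithms and finite-sample bounds that allow more components than Markov parameters. At noise level $\sigma$, using the order lowers the required number of trajectories from $\sigma^6$ to the optimal $\sigma^4$.

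## 1 Introduction

Short records from many sources can be pooled when each source follows one of $K$ unknown linear systems. Rui and Dahleh (2024) do this through the moments $M_r=\sum_kp_k(g_k^{(L)})^{\otimes r}$, where $g_k^{(L)}$ lists the first $L$ Markov parameters of system $k$ and $p_k$ is its weight. Since $M_2$ fixes its factors only up to a rotation, they use it for whitening and extract the components from $M_3$. This requires linearly independent components, so $K\le L$ for a single input. The order $n$ of the systems enters only afterwards, when state-space models are realized.

In this paper we ask how many systems $M_2$ determines by itself if the order is used from the start. Rotating two systems of order $n$ usually produces systems of order $2n$, so the order constraint can remove the ambiguity. It does so even when $M_2$ has full rank and its range carries no information. For long windows the threshold is
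$$
L-1\quad(n=1),\qquad 2L-1\quad(n=2),\qquad \Big\lfloor \frac{L(L+1)}{4n}\Big\rfloor\quad(n\ge3).
$$
Thus many more third-order systems can be told apart than first- or second-order ones.

Related work is discussed next. Section 2 gives the model, Section 3 the estimators, Section 4 the results, and Section 5 some examples. All proofs are in the Appendix.

### 1.1 Related Work

**Mixtures of linear dynamical systems.** Bakshi et al. (2023) and Rui and Dahleh (2024) use the third moment of the Markov parameters and assume linear independence. Chen and Poor (2022) treat fully observed systems by clustering trajectories. The preprint arXiv:2612.50967 learns the joint law of a general Gaussian-design regression mixture in polynomial time, using moments of high order. Our question concerns the lowest moment that suffices, which governs the sample size at high noise.

**Structured matrix decomposition.** Recovering sums of exponentials from their linear span is studied by De Lathauwer (2011) and Domanov and De Lathauwer (2016). Johnston et al. (2023) give an algorithm for the analogous problem on general varieties. These are the closest uniqueness results we know. They use the range of a matrix, which for our systems suffices up to $K=L-2n$. Bendory et al. (2024) use algebraic priors to recover a signal from its second moment under a group action.

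**Tools.** Our threshold is a dimension count for secant varieties. We use the interpolation theorem of Alexander and Hirschowitz (1995), restriction-to-a-line arguments in their style, and the transversal theorem of Rado (1942). A theorem of Massarenti and Mella (2024) converts the count into uniqueness. The eigenvalue step of Algorithm 1 is a standard multivariate Prony method (Hua, 1992; Kunis et al., 2016). Grouping resonances by cross terms of a covariance is familiar in spectroscopy (Cloarec et al., 2005). Our lower bounds use moment matching as in Bandeira et al. (2020).

## 2 Setup

### 2.1 Notation

We write $[K]=\{1,\dots,K\}$, $A'$ for the transpose without conjugation, and $\|A\|_{\max}$ for the largest modulus of an entry. The symbols $c,C,\lesssim$ involve universal constants unless a dependence is indicated. Let
$$e(\lambda)=(1,\lambda,\dots,\lambda^{L-1})',\qquad \dot e=de/d\lambda,\qquad v\cdot w=\tfrac12(vw'+wv').$$

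**Matrices and polynomials.** For $F(x,y)=\sum_{0\le s,t<L}F_{st}x^sy^t$, set $M[F]=\sum_{s,t} F_{st}M_{s+1,t+1}$. Then $(e(\lambda)e(\mu)')[F]=F(\lambda,\mu)$. The symmetric polynomials of this form are dual to the space $\mathbb S_L$ of complex symmetric matrices.

The matrices $e(\lambda)e(\lambda)'$ span the space $\mathbb H_L$ of Hankel matrices, of dimension $2L-1$. Its annihilator consists of the polynomials $(x-y)^2G$, with $G$ symmetric of degree at most $L-3$ in each variable. It has dimension $\binom{L-1}2$.

### 2.2 Model

**Mixture model.** We take the model of Rui and Dahleh with one input and one output. A mixture $\mathcal G$ consists of impulse responses $g_1,\dots,g_K$ and weights $p_k>0$ summing to one. Each of $N$ independent trajectories draws a label $k$ with probability $p_k$ and reveals $(u_{t-1},y_t)_{t\in[T]}$, where
$$
y_t=\sum_{j=1}^tg_k(j)\big(u_{t-j}+w^{(1)}_{t-j}\big)+w^{(2)}_t .
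$$
Each system has order at most $n$. That is, its transfer function is $b_k/q_k$, with $q_k$ monic of degree $n$ and $\deg b_k<n$. If the poles are simple, then $g_k(t)=\sum_{i=1}^nr_{ki}\lambda_{ki}^{t-1}$.

Fix $L$ with $2n\le L\le T$, let $g_k^{(L)}=(g_k(1),\dots,g_k(L))'$, and put $a_{ki}=\sqrt{p_k}\,r_{ki}$. Then
$$
h_k:=\sqrt{p_k}\,g_k^{(L)}=\sum_ia_{ki}e(\lambda_{ki}),\qquad M_2=\sum_{k=1}^Kh_kh_k' .
$$

**Objective.** We seek the vectors $\pm h_k$. Since $L\ge2n$, they determine the transfer functions $\pm\sqrt{p_k}\,b_k/q_k$, and hence the poles and zeros of every component. This is the most that $M_2$ can reveal.

Let $X\subset\mathbb C^L$ be the Zariski closure of the vectors $\sum_{i\le n}a_ie(\lambda_i)$. It is an irreducible cone of dimension $2n$, and it contains $g^{(L)}$ for every system of order at most $n$. A *decomposition* of $M_2$ is a preimage of $M_2$ under
$$\Sigma:X^K\to\mathbb S_L,\qquad \Sigma(\tilde h_1,\dots,\tilde h_K)=\sum_k\tilde h_k\tilde h_k' .$$
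Uniqueness is meant up to order and signs. Competing decompositions may use unstable systems, repeated poles, or fewer components.

### 2.3 Assumptions

**Dynamics and noise.** The systems are real and strictly stable. Inputs are standard Gaussian, and noise variables are centered and subgaussian with variance proxy $\sigma_w^2$. All inputs, noise variables and labels are independent. Let $\sigma_y^2=(1+\sigma_w^2)\max_k\big(1+\sum_tg_k(t)^2\big)$.

**Genericity.** A statement holds for a *generic* mixture if, for each choice of weights, it holds outside the zero set of a nonzero polynomial in the coefficients of $(b_k,q_k)_{k\in[K]}$. Some exclusion is necessary, since two systems with the same poles can be rotated without raising their order. We do not assume that the $h_k$ are linearly independent.

**Lightly damped mixtures.** Proposition 4.4 replaces genericity by explicit conditions. A *cross pair* is an ordered pair $(\lambda,\mu)$ of poles of one system with $\mu\notin\{\lambda,\bar\lambda\}$. Its *location* is $(\arg\lambda,\arg\mu)$ in the torus $(\mathbb R/2\pi\mathbb Z)^2$, which carries the maximum metric. Let $\mathcal Z=\{(\omega,\pm\omega)\}$. For $1/L\le\Delta\le1$ and $\xi,\alpha,R>0$, the conditions are:

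- **(R1)** $n\ge6$, and all poles are nonreal with $1-1/L\le|\lambda|<1$.
- **(R2)** The $Kn$ poles are pairwise at least $\xi$ apart.
- **(R3)** The locations of the cross pairs are at least $2\Delta$ from each other and from $\mathcal Z$.
- **(R4)** $p_k|r_{ki}|^2\ge2\alpha$ and $(\sum_j|r_{kj}|)^2\le R$ for all $k,i$.

## 3 Method

We use the second-moment estimator of Rui and Dahleh. With $\bar u_{i,t}=(u_{i,t-1},\dots,u_{i,t-L})'$ and $\mathcal J=\{L,2L,\dots,\lfloor T/L\rfloor L\}$, it is
$$
\widehat M_2=\frac1{2N|\mathcal J|}\sum_{i\in[N]}\sum_{t\in\mathcal J}y_{i,t}^2(\bar u_{i,t}\bar u_{i,t}'-I).
$$

**Motivation for using cross terms.** For every polynomial $F$ as in Section 2.1,
$$
M_2[F]=\sum_{k=1}^K\sum_{i,j=1}^na_{ki}a_{kj}F(\lambda_{ki},\lambda_{kj}).\tag{3.1}
$$
Two poles appear together in (3.1) only if they belong to the same system. The terms with $i=j$ are confined to the small space $\mathbb H_L$, and a factor $(x-y)^2$ in $F$ removes them. The remaining terms are spread over about $L^2/2$ dimensions. We therefore recover pairs of poles first and then group them into systems.

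**Assembly.** Suppose we have a graph on the poles, with edge labels $c_{\lambda\mu}=a_\lambda a_\mu$, whose connected components are the systems. In each component, pick a triangle $\lambda,\mu,\nu$ and set $a_\lambda=(c_{\lambda\mu}c_{\lambda\nu}/c_{\mu\nu})^{1/2}$, with either sign. Obtain the other amplitudes by dividing edge labels along shortest paths from $\lambda$. The triangle requires $n\ge3$.

> **Algorithm 1 (exact decomposition).** Input: $M_2$.
>
> 1. Let $d=\lfloor L/2\rfloor-1$, and let $f_1,f_2,\dots$ list the polynomials $(x+y)^s(xy)^t$ with $s+t<d$.
> 2. For $\psi\in\{1,\,x+y,\,xy\}$, form the matrix $H_\psi=\big(M_2[(x-y)^2\psi f_if_j]\big)_{ij}$.
> 3. Let $Q$ be a real orthonormal basis of the range of $H_1$, and set $A_\psi=(Q'H_\psi Q)(Q'H_1Q)^{-1}$.
> 4. Compute the joint eigenvalues of $A_{x+y}$ and $A_{xy}$. Write each as $(\lambda+\mu,\lambda\mu)$ to obtain an edge $\{\lambda,\mu\}$.
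> 5. Solve the linear equations $M_2[(x-y)^2f_i]=\sum_{\{\lambda,\mu\}}2(\lambda-\mu)^2f_i(\lambda,\mu)\,c_{\lambda\mu}$, and assemble.

For noisy data from lightly damped systems, we isolate each pair with a window. Put $m=\lceil8/\Delta\rceil$, $\gamma=\lfloor(L-2)/m\rfloor$, and
$$
W(z)=\Big(\frac1m\sum_{s=0}^{m-1}z^s\Big)^{\gamma},\qquad W_\omega(x,y)=W(xe^{-\mathrm i\omega_1})\,W(ye^{-\mathrm i\omega_2}).
$$

> **Algorithm 2 (windowed decomposition).** Input: $\widehat M_2,\Delta,\xi,\alpha$.
>
> 1. For each point $\omega$ of the grid $(\frac{2\pi}{7L}\mathbb Z)^2$ on the torus at distance at least $\Delta$ from $\mathcal Z$, compute $\Phi_0=\widehat M_2[W_\omega]$, $\Phi_1=\widehat M_2[xW_\omega]$ and $\Phi_2=\widehat M_2[yW_\omega]$.
> 2. Keep $\omega$ if $|\Phi_0|\ge\alpha/32$. Let $\hat\lambda_\omega,\hat\mu_\omega$ be the projections of $\Phi_1/\Phi_0$ and $\Phi_2/\Phi_0$ onto the closed unit disc.
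> 3. Group estimates that are less than $\xi/2$ apart. Each group is a vertex, and any member is its pole estimate.
> 4. Each kept $\omega$ joins two vertices. Label each edge by $\Phi_0/W_\omega(\hat\lambda_\omega,\hat\mu_\omega)$, using the $\omega$ for that edge with the largest $|\Phi_0|$. Assemble.

**Separating weights from gains.** Once the $\pm h_k$ are known, a linear system gives the signs and weights. If $K\le L$, generic $h_k$ are independent and we use $M_1=\sum_k\sqrt{p_k}\,h_k$. For larger $K$ up to the threshold below, we use $M_3=\sum_kp_k^{-1/2}h_k^{\otimes3}$. These tensors are independent because the $h_kh_k'$ are (Section A.1). Neither case involves a tensor decomposition.

## 4 Analysis

Define
$$
\kappa_0=\begin{cases}2(L-2n)+1,&2n\le L\le4n-1,\\[2pt] \lfloor L(L+1)/(4n)\rfloor,&L\ge4n-1,\end{cases}
\qquad
\kappa(L,n)=\begin{cases}L-1,&n=1,\\ \min(\kappa_0,\,2L-1),&n=2,\\ \kappa_0,&n\ge3.\end{cases}
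$$
Our main result is that $\kappa$ is the exact threshold.

**Theorem 4.1.** *Let $L\ge2n$, and let $\mathcal G$ be a generic mixture of $K$ systems of order $n$.*

*(a) If $K<\kappa(L,n)$, then $M_2$ has a unique decomposition.*

*(b) If $K=\kappa(L,n)$, then $M_2$ has finitely many decompositions.*

*(c) If $K>\kappa(L,n)$, then $\mathcal G$ lies on a curve of distinct real, stable mixtures of order $n$ with the same weights and the same $M_2$.*

The proof is in Section A.1. The main task is to compute the rank of the Jacobian of $\Sigma$. We evaluate it where all but one or three amplitudes of each system vanish. The poles with zero amplitude can be moved without changing $h_k$, and the Jacobian directions they supply behave like freely chosen vectors in $h_k\cdot\mathbb C^L$. Rado's theorem then reduces the problem to dimension inequalities, which we verify by polynomial interpolation.

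**Proposition 4.2.** *Let $n\ge3$ and $d=\lfloor L/2\rfloor-1$, and suppose that*
$$(K-1)\,n(n-1)<d\,(d+5-2n).$$
*For a generic mixture, Algorithm 1 recovers $\pm h_1,\dots,\pm h_K$ from $M_2$. It uses $\mathrm{poly}(L)$ arithmetic operations and square roots, and one eigendecomposition.*

For the finite-sample results, let $N_k$ be the number of trajectories with label $k$. Let $\bar h_k$, $\bar a_{ki}$ and $\bar M_2$ denote $h_k$, $a_{ki}$ and $M_2$ with $p_k$ replaced by $N_k/N$. For $N_k>0$ this changes no pole or zero. For $\delta\in(0,1)$ and a sufficiently large universal $C$, set
$$
\varepsilon=C\sigma_y^2\sqrt{\frac L{NT}}\;\ln^{5/2}\frac{2L}\delta .
$$

**Proposition 4.3.** *Let $K<\kappa(L,n)$ and let $\mathcal G$ be generic. There is a constant $C_{\mathcal G}$, depending only on $\mathcal G$ and $L$, with the following property. Let $\hat h$ minimize $\|\widehat M_2-\Sigma(\cdot)\|_{\max}$ over the real points of $X^K$. If $N\ge C_{\mathcal G}\ln(2/\delta)$ and $\varepsilon\le1/C_{\mathcal G}$, then with probability at least $1-2\delta$, up to order and signs,*
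$$\max_k\|\hat h_k-\bar h_k\|_2\le C_{\mathcal G}\,\varepsilon .$$

**Proposition 4.4.** *Assume (R1)–(R4), and let $\eta=\varepsilon+4R\,2^{-L\Delta/9}$. Suppose that*
$$N\ge\frac{8\ln(K/\delta)}{\min_kp_k},\qquad \eta\le c\,\alpha\min(\xi,1/L).$$
*With probability at least $1-2\delta$, Algorithm 2 finds all $Kn$ poles and groups them correctly. With one choice of sign per system, its estimates satisfy*
$$|\hat\lambda_{ki}-\lambda_{ki}|\le\frac{64\eta}\alpha,\qquad \Big|\frac{\pm\hat a_{ki}}{\bar a_{ki}}-1\Big|\lesssim\frac{L\eta}\alpha .$$

**Proposition 4.5.** *Fix $T$ and a generic mixture $\mathcal G$ with $K\ge2$. Let $w^{(1)}=0$ and $w^{(2)}_t\sim\mathcal N(0,\sigma^2)$. Arbitrarily close to $\mathcal G$ there are stable mixtures $\mathcal G_2$ and $\mathcal G_3$, not depending on $\sigma$, whose sets $\{\pm h_k\}$ differ from that of $\mathcal G$, such that:*

- *$\mathcal G_2$ has order $n$, while $\mathcal G_3$ has order at most $2n$ and the same $M_2$ as $\mathcal G$;*
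- *the laws of the data satisfy $\mathrm{TV}^2(\mathbb P_{\mathcal G},\mathbb P_{\mathcal G_r})\le C_{\mathcal G,T}\,N\sigma^{-2r}$ for $r=2,3$.*

**Interpretation of results.** If $n\ge2$ and $L\ge4n$, then $\kappa>L$. So $M_1$ and $M_2$ determine a generic mixture, including its weights, for every $K$ allowed by linear independence. Beyond that range, $M_2$ still determines all poles and zeros until $K$ reaches $\kappa$. For $n\ge3$, this is where the unknowns exhaust its entries.

Now fix $T$, a generic mixture with $2\le K<\kappa$, and a small target accuracy, and let $\sigma$ grow. Proposition 4.3 shows that order $\sigma^4$ trajectories suffice to estimate the $\pm h_k$, and $\mathcal G_2$ shows that this is optimal. By contrast, $\mathcal G_3$ forces order $\sigma^6$ on every estimator whose guarantee covers all nearby stable mixtures. The improvement therefore cannot come from a sharper analysis of a method that ignores the order.

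Some questions remain open:

- At $K=\kappa$ we prove finiteness only.
- Algorithm 1 reaches about $L^2/(4n(n-1))$ components, a factor $n-1$ below the threshold.
- The constant $C_{\mathcal G}$ is not explicit and may be very large. Our explicit bounds cover lightly damped mixtures.

## 5 Examples

We report no numerical experiments. The following values of $\kappa(L,n)$ come from Theorem 4.1.

| | $L=7$ | $L=8$ | $L=12$ | $L=20$ | $L=50$ |
|---|---|---|---|---|---|
| $n=1$ | 6 | 7 | 11 | 19 | 49 |
| $n=2$ | 7 | 9 | 19 | 39 | 99 |
| $n=3$ | 3 | 5 | 13 | 35 | 212 |
| $n=6$ | – | – | 1 | 17 | 106 |

Rui and Dahleh simulate $K=3$, $n=3$ and $L=7$, which lies exactly at the threshold. With one more Markov parameter, the first two moments identify a generic mixture of that size.

Nearly quadratic $K$ is also compatible with polynomial sample size. Fix an even $n\ge6$, take $L$ large, and set $\Delta=90\ln L/L$ and $\xi=L^{-2}$. Use equal weights, unit residues, and poles $(1-1/L)e^{\pm\mathrm i\theta_j}$. Add systems one at a time, drawing the $n/2$ frequencies independently and uniformly from $(0,\pi)$. A draw can fail in three ways.

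- Two of its own arguments are within $4\Delta$. This has probability $O(n^2\Delta)$, and otherwise its own cross pairs satisfy (R3).
- A new location is within $2\Delta$ of an old one. Each new location has density at most $\pi^{-2}$, so this has probability $O(Kn^4\Delta^2)$.
- A new pole is within $\xi$ of an old one. This has probability $O(Kn^2L^{-2})$.

Hence (R1)–(R4) can be met with $K=\lfloor cL^2/(n^4\ln^2L)\rfloor$, $\alpha=L^{-2}$ and $R=n^2$. Here $\sigma_y^2\lesssim(1+\sigma_w^2)n^2L$, so the conditions of Proposition 4.4 hold with polynomially many samples. Up to logarithms and factors depending on $n$, the pole error is at most $(1+\sigma_w^2)L^{7/2}/\sqrt{NT}+L^{-4}$. For these mixtures $M_2$ has rank less than $K$, so the whitening step of the tensor method is unavailable.

## References

- J. Alexander and A. Hirschowitz. Polynomial interpolation in several variables. *J. Algebraic Geom.*, 1995.
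- A. Bakshi, A. Liu, A. Moitra and M. Yau. Tensor decompositions meet control theory: learning general mixtures of linear dynamical systems. *ICML*, 2023.
- A. Bandeira, J. Niles-Weed and P. Rigollet. Optimal rates of estimation for multi-reference alignment. *Math. Stat. Learn.*, 2020.
- T. Bendory, N. Dym, D. Edidin and A. Suresh. A transversality theorem for semi-algebraic sets with application to signal recovery from the second moment and cryo-EM. Preprint, 2024.
- Y. Chen and H. V. Poor. Learning mixtures of linear dynamical systems. *ICML*, 2022.
- O. Cloarec et al. Statistical total correlation spectroscopy. *Anal. Chem.*, 2005.
- L. De Lathauwer. Blind separation of exponential polynomials and the decomposition of a tensor in rank-$(L_r,L_r,1)$ terms. *SIAM J. Matrix Anal. Appl.*, 2011.
- I. Domanov and L. De Lathauwer. Generic uniqueness of a structured matrix factorization and applications in blind source separation. *IEEE J. Sel. Top. Signal Process.*, 2016.
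- H. Flenner, L. O'Carroll and W. Vogel. *Joins and Intersections*. Springer, 1999.
- P. Griffiths and J. Harris. Algebraic geometry and local differential geometry. *Ann. Sci. Éc. Norm. Supér.*, 1979.
- Y. Hua. Estimating two-dimensional frequencies by matrix enhancement and matrix pencil. *IEEE Trans. Signal Process.*, 1992.
- N. Johnston, B. Lovitz and A. Vijayaraghavan. Computing linear sections of varieties: quantum entanglement, tensor decompositions and beyond. arXiv:2212.03851, 2023.
- S. Kunis, T. Peter, T. Römer and U. von der Ohe. A multivariate generalization of Prony's method. *Linear Algebra Appl.*, 2016.
- *Learning mixtures of linear regressions in polynomial time.* arXiv:2612.50967.
- A. Massarenti and M. Mella. Bronowski's conjecture and the identifiability of projective varieties. *Duke Math. J.*, 2024. arXiv:2210.13524.
- R. Rado. A theorem on independence relations. *Quart. J. Math.*, 1942.
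- E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.*, 2009.
- M. Rui and M. A. Dahleh. Finite sample analysis of tensor decomposition for learning mixtures of linear systems. arXiv:2412.10615, 2024.

## A Appendix

The published results (F1)–(F5) used below are stated in Section A.6.

### A.1 Proof of Theorem 4.1

For complex parameters $\theta=(a_i,\lambda_i)_{i\le j}$, let $h=\sum_ia_ie(\lambda_i)$ and define the *$j$-pole space*
$$B_L(\theta)=\operatorname{span}\{h\cdot e(\lambda_i),\ h\cdot\dot e(\lambda_i):i\le j\}\subset\mathbb S_L .$$
Call $K$ *regular* if some $K$ $n$-pole spaces have a sum of dimension $2nK$.

The spanning matrices are polynomial in the parameters. So any dimension attained at special parameters, including zero amplitudes, is a lower bound for the generic dimension. We use this repeatedly.

The derivatives of $hh'$ in $a_i$ and $\lambda_i$ are $2h\cdot e(\lambda_i)$ and $2a_ih\cdot\dot e(\lambda_i)$. Hence $K$ is regular exactly when $\Sigma$ has injective differential at a generic point. In that case the matrices $h_kh_k'\in B_L(\theta_k)$ are generically independent. Regularity passes to smaller $K$.

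Steps 1–4 show that **$K$ is regular if and only if $K\le\kappa$**. For $0\le s\le L$, put
$$\phi(s)=\binom{L+1}2-\binom{L-s+1}2 .$$
This is the dimension of $V\cdot\mathbb C^L$ for a subspace $V$ of dimension $s$. With $E=2(L-2n)+1$,
$$f(s):=\phi(s)-2ns=s(E-s)/2.\tag{A.1}$$

**Step 1: necessity.** Let $K$ be regular. Clearly $2nK\le\binom{L+1}2$. If $K\le L$, the sum of the spaces lies in $\operatorname{span}(h_1,\dots,h_K)\cdot\mathbb C^L$, so $f(K)\ge0$ and $K\le E$. When $L\le4n-2$ we have $E+1\le L$, so $E+1$ is not regular. Together these give $K\le\kappa_0$.

For $n=1$, every space lies in $\mathbb H_L$, so $2K\le2L-1$. For $n=2$, each generic space contains the nonzero Hankel matrix
$$h\cdot\big(a_1e(\lambda_1)-a_2e(\lambda_2)\big)=a_1^2e(\lambda_1)e(\lambda_1)'-a_2^2e(\lambda_2)e(\lambda_2)' .\tag{A.2}$$
These $K$ matrices must be independent, so $K\le2L-1$.

**Step 2: sufficiency for $K\le\min(\kappa,L-1)$.** Here $K\le E$, so $2nK\le\phi(K)\le\binom{L+1}2$. Apply Lemma A.2 with every $n_k=1$. For $|S|=s$ and $\ell=L-s$, Lemma A.1 shows that the remaining $K-s\le\ell-1$ one-pole spaces span dimension $2(K-s)$. Condition (A.4) becomes $f(s)\ge0$, which holds by (A.1).

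**Step 3: sufficiency for $n\ge3$ and $L\le K\le\kappa$.** Here $E\ge L\ge4n-1\ge11$ and $2nK\le\binom{L+1}2$. Apply Lemma A.2 with $n_k=1$ for $L-1$ indices and $n_k=3$ for the other $J=K-L+1$.

Let $S$ have size $s\le L-1$ and contain $j$ of the three-pole indices. Put $\ell=L-s$. If $\ell=1$, the left side of (A.4) is $\phi(L-1)+1=\binom{L+1}2$, and (A.4) holds.

Let $\ell\ge2$. Outside $S$ there are $\ell-1+j$ one-pole spaces, all contained in $\mathbb H_\ell$, and $J-j$ three-pole spaces. Thus
$$\mathrm{rk}_\ell(S^c)\ge\min\{2(\ell-1+j),\,2\ell-1\}+D,$$
where $D$ is the dimension of the sum of the three-pole spaces modulo $\mathbb H_\ell$. Lemma A.3 leaves two cases.

*Case 1: $D\ge\binom{\ell-1}2-3(\ell-2)$.* The left side of (A.4) is at least $\binom{L+1}2-1-3(\ell-2)$. The right side is at most
$$2nK-(2n-2)(\ell-1)\le\binom{L+1}2-4(\ell-1).$$
So (A.4) holds.

*Case 2: $D=6(J-j)$.* It suffices to show $f(s)\ge\max(0,2j-1)$. If $s\le E-4$, then $f(s)\ge2s\ge2j$. Otherwise $s\ge E-3\ge E/2$. Since $f$ decreases beyond $E/2$,
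$$f(s)\ge f(L-1)=\binom{L+1}2-1-2n(L-1)\ge2nJ-1\ge\max(0,2j-1).$$

**Step 4: sufficiency for $n=2$ and $L\le K\le\kappa$.** Here $L\ge7$. Give amplitudes $(1,0)$ to $K_1=2L-1-K$ systems, and leave the other $K_2=2K-2L+1$ systems generic.

A system of the first kind contributes the Hankel matrices $e(\lambda_1)e(\lambda_1)'$ and $e(\lambda_1)\cdot\dot e(\lambda_1)$. A system of the second kind contributes (A.2). This gives $2K_1+K_2=2L-1$ matrices. They form a basis of $\mathbb H_L$ when all $a_2=0$, by Hermite interpolation, and hence they do so generically.

It remains to count the conditions imposed on the annihilator $\{F=(x-y)^2G\}$. In the coordinates $(x+y,xy)$, $G$ is an arbitrary polynomial of total degree at most $L-3$.

A system of the second kind imposes $F=F_x=F_y=0$ at $(\lambda_1,\lambda_2)$. This says that $G$ vanishes with its gradient at a generic point. Moreover,
$$3K_2+2K_1=4K-(2L-1)\le\binom{L-1}2 .$$
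By (F2), these $3K_2$ conditions are independent. No exception occurs, because $L-3\ge4$, and $L=7$ forces $K=7$ and $K_2=1$.

A system of the first kind imposes $F=F_y=0$ at a generic point. These two conditions are independent on any space of symmetric polynomials of dimension at least two. Otherwise the ratio of two independent members would not depend on $y$, and by symmetry it would be constant. Adding these systems one at a time gives total dimension $(2L-1)+3K_2+2K_1=4K$.

**Step 5: conclusion.** The real stable coefficient vectors are Zariski dense in $\mathbb C^{2nK}$, which maps dominantly to $X^K$. So generic statements about $X^K$ apply to generic mixtures.

If $K\le\kappa$, the image of $\Sigma$ has dimension $\dim X^K$, so its generic fiber is finite. This proves (b).

If $K>\kappa$, the real polynomial map from the coefficients to $M_2$ has rank less than $2nK$ everywhere. At a generic point its rank is maximal, hence locally constant, so the fiber through that point contains a curve. Near the point, the systems remain stable and the pairs $(b_k,q_k)$ remain coprime. This proves (c).

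Finally, let $K<\kappa$. Let $Y$ be the projective variety of matrices $hh'$ with $h\in X\setminus\{0\}$, viewed in its linear span. It is irreducible of dimension $2n-1$. Since $K+1$ is regular, its $(K+1)$-secant variety has dimension $2n(K+1)-1$, and its span has at least that dimension.

The variety $Y$ contains no line, because a sum of two nonproportional symmetric rank-one matrices has rank two. By (F4), its Gauss map is nondegenerate, so (F3) applies.

The tuples whose terms $\tilde h_k\tilde h_k'$ are dependent form a proper closed subset of $X^K$, whose image misses a generic $M_2$. By (F3), the terms of every other decomposition span the same space as the $h_kh_k'$. Since $K\le\operatorname{codim}Y$, (F4) shows that this space contains no further point of $Y$. Independence then fixes the scalings, so $\tilde h_k=\pm h_k$ after reordering. This proves (a). ∎

### A.2 Comparison to Rui and Dahleh (2024)

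Their bound includes a term for truncating the impulse response. Lemma A.5 shows that truncation causes no bias in $\widehat M_2$.

We state the rate $(NT)^{-1/2}$ relative to the realized weights $N_k/N$. Only $N$ labels are drawn, so the population weights carry an unavoidable error of order $N^{-1/2}$. Poles and zeros are unaffected by it.

They allow several inputs. Theorem 4.1(a) remains a sufficient condition for uniqueness among such systems of order at most $n$. The block of $M_2$ for the first input determines the first-channel vectors $\pm h_k$, and hence all poles. Suppose two decompositions differ on another input by vectors $t_k\in\operatorname{span}_ie(\lambda_{ki})$. The cross block gives $\sum_kh_kt_k'=0$. Symmetrizing and using regularity gives $t_k=0$. We do not determine the threshold for several inputs.

### A.3 Proofs of Propositions 4.2–4.5

**Proof of Proposition 4.2.** The $f_i$ form a basis of the symmetric polynomials of degree less than $d$ in each variable. The matrices $H_\psi$ are defined because $2d+1\le L-1$. Let $\Psi$ have one column $(f_i(\lambda,\mu))_i$ for each unordered pair of distinct poles of one system. The hypothesis reads
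$$\binom{d+1}2-(K-1)\binom n2>(n-2)d .$$
Apply Lemma A.4 to each system in turn, taking for $\mathcal L$ the polynomials that vanish at all earlier pairs. It follows that $\Psi$ generically has full column rank.

By (3.1),
$$H_\psi=\Psi\operatorname{diag}\big(2a_\lambda a_\mu(\lambda-\mu)^2\psi(\lambda,\mu)\big)\Psi' .$$
For $\psi=1$ the diagonal entries are nonzero. So $\Psi=QP$ with $P$ invertible, and $A_\psi=P\operatorname{diag}(\psi(\lambda,\mu))P^{-1}$.

The sums $\lambda+\mu$ are generically distinct. Diagonalizing $A_{x+y}$ therefore also diagonalizes $A_{xy}$ and yields all pairs. Step 5 has the unique solution $c_{\lambda\mu}=a_\lambda a_\mu$. The graph consists of $K$ disjoint copies of the complete graph on $n\ge3$ vertices, so assembly succeeds. ∎

**Proof of Proposition 4.3.** The point $h=(h_1,\dots,h_K)$ is a smooth point of $X^K$ at which $\Sigma$ has injective differential. So $\Sigma$ is injective with Lipschitz inverse on some neighborhood $\mathcal U$ of $h$ in $X^K$.

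On real points, $\operatorname{Tr}\Sigma(\tilde h)=\sum_k\|\tilde h_k\|_2^2$. Thus $\Sigma$ is proper there, and a minimizer exists. By properness and Theorem 4.1(a), there is $c_0>0$ such that every real $\tilde h$ with $\|\Sigma(\tilde h)-M_2\|_{\max}\le c_0$ lies in $\mathcal U$, up to order and signs.

For $N\ge C_{\mathcal G}\ln(2/\delta)$, Hoeffding's inequality gives $\bar h\in\mathcal U$ and $\|\bar M_2-M_2\|_{\max}\le c_0/2$ with probability at least $1-\delta$. On the event of Lemma A.5, minimality gives $\|\Sigma(\hat h)-\Sigma(\bar h)\|_{\max}\le2\varepsilon$. If $\varepsilon\le c_0/4$, then $\hat h\in\mathcal U$ up to order and signs, and the Lipschitz bound finishes the proof. ∎

**Proof of Proposition 4.4.** By Chernoff's bound and Lemma A.5, with probability at least $1-2\delta$ we have $N_k/N\ge p_k/2$ for all $k$ and $\|\widehat M_2-\bar M_2\|_{\max}\le\varepsilon$. We work on this event. In the expansion (3.1) of $\bar M_2$, every coefficient has modulus at least $\alpha$, and the moduli sum to at most $R$.

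*The window.* The polynomial $W$ has degree at most $L-2$. Its coefficients are nonnegative and sum to one, and its derivative at $1$ is at most $L/2$. So on the closed unit disc, $|W|\le1$ and $W$ is $L/2$-Lipschitz.

If $|z|\le1$ and $|\arg z|\ge\Delta$, then $|1-z|\ge\sin\Delta\ge\Delta/2$. Using $8/\Delta\le m\le9/\Delta$,
$$|W(z)|\le\Big(\frac4{m\Delta}\Big)^\gamma\le2^{-\gamma}\le4\cdot2^{-L\Delta/9}.$$
If $1-1/L\le|z|\le1$ and $|\arg z|\le1/(2L)$, then $|z-1|\le3/(2L)$, so $|W(z)|\ge1/4$.

*Detection.* Fix a grid point $\omega$ from step 1. The terms of (3.1) that are not cross pairs are located on $\mathcal Z$, at distance at least $\Delta$ from $\omega$. By (R3), at most one cross pair is at distance less than $\Delta$.

If there is none, then $|\Phi_0|\le\eta$ and $\omega$ is discarded. If there is one, say $(\lambda,\mu)$ with coefficient $c_{\lambda\mu}$, then
$$\big\|(\Phi_0,\Phi_1,\Phi_2)-c_{\lambda\mu}W_\omega(\lambda,\mu)\,(1,\lambda,\mu)\big\|_\infty\le\eta.\tag{A.3}$$
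Every cross pair has a grid point within $1/(2L)$, and step 1 examines that point. There $|\Phi_0|\ge|c_{\lambda\mu}|/16-\eta\ge\alpha/32$, so it is kept.

*Poles.* At a kept point, (A.3) gives $|\Phi_1/\Phi_0-\lambda|\le2\eta/|\Phi_0|\le64\eta/\alpha$, and likewise for $\mu$. Projection onto the disc does not increase this error, which is less than $\xi/4$ for small $c$. By (R2), the vertices are exactly the poles and the edges are exactly the cross pairs.

*Amplitudes.* At the point chosen in step 4,
$$|c_{\lambda\mu}W_\omega(\lambda,\mu)|\ge|c_{\lambda\mu}|/16-2\eta\ge|c_{\lambda\mu}|/32 .$$
Replacing $(\lambda,\mu)$ by its estimate changes $W_\omega$ by at most $64L\eta/\alpha$. With (A.3), each label therefore has relative error $O(L\eta/\alpha)$.

Each component is a complete graph on $n\ge6$ vertices with a perfect matching removed. It contains a triangle and has diameter two. Assembly thus uses at most five labels per amplitude, and the relative error remains $O(L\eta/\alpha)$. ∎

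**Proof of Proposition 4.5.** Let $\tau>0$ be small. For $\mathcal G_2$, change the first two weights to $\tilde p_1=p_1+\tau$ and $\tilde p_2=p_2-\tau$, and set $\tilde g_k=p_kg_k/\tilde p_k$. This preserves the order and the first moment, and it changes $h_1$.

For $\mathcal G_3$, apply the same plane rotation, of angle $\tau$, to $(\sqrt{p_1}\,g_1,\sqrt{p_2}\,g_2)$ and to $(\sqrt{p_1},\sqrt{p_2})$. This preserves the total weight and the first two moments of the entire impulse response. The new systems are stable of order at most $2n$, and $h_1$ again changes.

Thus $\mathcal G_r$ matches all moments of $\mathcal G$ of order less than $r$. Given the inputs of one trajectory, $y/\sigma=Ug^{(T)}/\sigma+z$, where $U$ is the Toeplitz input matrix and $z$ has standard Gaussian density $\varphi$. Subtract the common mean. The two laws of the shift $Ug^{(T)}/\sigma$ are then centered and supported in a ball of radius $\varrho\le C_{\mathcal G}\|U\|/\sigma$.

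Let $m_j,\tilde m_j$ be their moment tensors and $v,\tilde v$ the resulting output densities. Jensen's inequality gives $v\ge e^{-\varrho^2/2}\varphi$. Expanding the identity $\int\varphi(y-a)\varphi(y-b)/\varphi(y)\,dy=e^{\langle a,b\rangle}$ in a power series gives
$$
\int\frac{(v-\tilde v)^2}v\le e^{\varrho^2/2}\sum_{j\ge r}\frac{\|m_j-\tilde m_j\|_F^2}{j!}\le4e^{\varrho^2/2}\sum_{j\ge r}\frac{\varrho^{2j}}{j!}.
$$
So the squared Hellinger distance is $O(\varrho^{2r})$ for $\varrho\le1$. The same bound is trivial for $\varrho>1$. Average over $U$, which has finite moments, sum over the $N$ trajectories, and bound total variation by Hellinger distance. ∎

### A.4 Interpolation Lemmas

The first lemma is the classical fact that curves are never secant defective.

**Lemma A.1.** *Let $v(\lambda)$ be a vector of polynomials whose values span $V$, and let $Z$ be a subspace. For generic $\lambda$, the vectors $v(\lambda),\dot v(\lambda)$ span dimension $\min\{2,\dim((V+Z)/Z)\}$ modulo $Z$. In particular, $j$ generic one-pole spaces span a subspace of $\mathbb H_\ell$ of dimension $\min(2j,2\ell-1)$.*

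*Proof.* If the quotient has dimension at least two, then $v$ has two linearly independent coordinates modulo $Z$, and their Wronskian is a nonzero polynomial. The other cases are immediate. For the last claim, apply this repeatedly to $v=ee'$. ∎

**Lemma A.2.** *Let $2nK\le\binom{L+1}2$ and $n_1,\dots,n_K\in[n]$. For $S\subset[K]$, let $\mathrm{rk}_\ell(S^c)$ be the generic dimension of $\sum_{k\notin S}B_\ell(\theta_k)$, where $\theta_k$ has $n_k$ poles. Then $K$ is regular provided that, for every $S$ of size $s\le L-1$,*
$$\phi(s)+\mathrm{rk}_{L-s}(S^c)\ge2ns+2\sum_{k\notin S}n_k.\tag{A.4}$$

*Proof.* Take generic $\theta_k$ with $n_k$ poles. Write $B_k=B_L(\theta_k)$ and $V_k=h_k\cdot\mathbb C^L\supset B_k$. We first show that, for all $S$,
$$\dim\Big(\sum_{k\in S}V_k+\sum_{k\notin S}B_k\Big)\ge2ns+2\sum_{k\notin S}n_k.\tag{A.5}$$
For each $S$ we may specialize to $h_k=e(\tau_k)$ for $k\in S$, with distinct $\tau_k$. If $s\ge L$, these vectors span $\mathbb C^L$, and the left side is $\binom{L+1}2\ge2nK$.

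If $s<L$, write $\chi(z)=\prod_{k\in S}(z-\tau_k)=\sum_j\chi_jz^j$. Define $P:\mathbb C^L\to\mathbb C^{L-s}$ by $(Pv)_t=\sum_j\chi_jv_{t+j}$. This map is onto, its kernel is spanned by the $e(\tau_k)$, and it sends $e(\lambda)$ to $\chi(\lambda)e(\lambda)$ in the shorter window.

Hence $M\mapsto PMP'$ has kernel $\sum_{k\in S}V_k$, of dimension $\phi(s)$. For $k\notin S$, it sends $B_k$ onto the space in window $L-s$ with the same poles and with amplitudes $a_{ki}\chi(\lambda_{ki})$. These parameters are again generic. So (A.5) follows from (A.4).

Let $Z=\sum_kB_k$. Taking $S=\emptyset$ gives $\dim Z=2\sum_kn_k$. Then (A.5) says that $\sum_{k\in S}V_k$ has dimension at least $\sum_{k\in S}2(n-n_k)$ modulo $Z$. By (F1), we can choose $n-n_k$ pairs of vectors in each $V_k$ so that all chosen vectors are independent modulo $Z$.

The values of $\lambda\mapsto h_k\cdot e(\lambda)$ span $V_k$. By Lemma A.1, we can replace the pairs one at a time by pairs $h_k\cdot e(\lambda),\ h_k\cdot\dot e(\lambda)$ while preserving independence. Add each such $\lambda$ to system $k$ as a pole of amplitude zero, which leaves $h_k$ unchanged. The resulting $n$-pole spaces have a sum of dimension $2nK$. ∎

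**Lemma A.3.** *Let $\ell\ge2$. The image in $\mathbb S_\ell/\mathbb H_\ell$ of a sum of $j$ generic three-pole spaces has dimension $6j$ or codimension at most $3(\ell-2)$.*

*Proof.* Add the spaces one at a time. Let $\mathcal L$ be the annihilator of $\mathbb H_\ell$ and of the spaces added so far. It suffices to show that, if $\dim\mathcal L>3(\ell-2)$, some three-pole space imposes six independent conditions on $\mathcal L$.

For $F\in\mathcal L$, set $R_i(\lambda)F=\partial_x^iF(\lambda,\cdot)$. Let $\mathcal L_1=\ker R_0(\lambda)$ and $\mathcal L_2=\mathcal L_1\cap\ker R_1(\lambda)$. Recall that $F=(x-y)^2G$, with $G$ of degree at most $\ell-3$ in each variable. Three facts hold for generic $\lambda$.

1. *$R_0(\lambda)$ has rank at least four.* Indeed, $F$ is determined by its restrictions to $\ell-2$ values of $x$. Rank at most three would give $\dim\mathcal L\le3(\ell-2)$.
2. *$\mathcal L_2\ne0$.* The equations $G(\lambda,\cdot)=G_x(\lambda,\cdot)=0$ are only $2(\ell-2)$ linear conditions.
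3. *$\mathcal L_1\ne\mathcal L_2$.* Suppose instead that, over the field $\mathbb C(\lambda)$, $R_1$ vanishes on $\mathcal K=\ker R_0\neq0$. Differentiating $R_0v=0$ in $\lambda$ shows that $\mathcal K$ is closed under differentiation. The identity $R_{i+1}v=\frac d{d\lambda}(R_iv)-R_i\dot v$ then shows by induction that every $R_i$ vanishes on $\mathcal K$. Taylor's formula gives $\mathcal K=0$, a contradiction.

Fix such a $\lambda$ and take generic $\mu,\nu$. Consider the six functionals
$$F(\lambda,\mu),\quad F_y(\lambda,\mu),\quad F(\lambda,\nu),\quad F_y(\lambda,\nu),\quad F_x(\lambda,\mu),\quad F(\mu,\nu).\tag{A.6}$$
The first four are independent, by fact 1 and two applications of Lemma A.1, and they vanish on $\mathcal L_1$. The fifth is nonzero on $\mathcal L_1$ and vanishes on $\mathcal L_2$. The sixth is nonzero on $\mathcal L_2$. So all six are independent.

Now take $h=e(\lambda)+t\,e(\mu)+t^2e(\nu)$ with $t\ne0$. Every $F\in\mathcal L$ vanishes with its gradient on the diagonal. So $h\cdot e(\lambda)$, $h\cdot e(\mu)$ and $h\cdot e(\nu)$ act as
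$$tF(\lambda,\mu)+t^2F(\lambda,\nu),\qquad F(\lambda,\mu)+t^2F(\mu,\nu),\qquad F(\lambda,\nu)+tF(\mu,\nu).$$
The coefficient determinant is $-2t^3$, so these span the three evaluations in (A.6).

The matrices $t^{-1}h\cdot\dot e(\lambda)$, $h\cdot\dot e(\mu)$ and $h\cdot\dot e(\nu)$ act as
$$F_x(\lambda,\mu)+tF_x(\lambda,\nu),\qquad F_y(\lambda,\mu)+t^2F_y(\nu,\mu),\qquad F_y(\lambda,\nu)+tF_y(\mu,\nu).$$
As $t\to0$, these tend to the three derivatives in (A.6). Hence the six conditions are independent for small $t\ne0$. ∎

**Lemma A.4.** *Let $n\ge2$, and let $\mathcal L$ be a space of symmetric polynomials of degree less than $d$ in each variable, with $\dim\mathcal L>(n-2)d$. For generic $\lambda_1,\dots,\lambda_n$, the evaluations at $(\lambda_i,\lambda_j)$, $i<j$, are independent on $\mathcal L$.*

*Proof.* The case $n=2$ is clear, so let $n\ge3$. A member of $\mathcal L$ is determined by its restrictions to $d$ values of $x$. Hence, for some $\lambda_1$, the map $F\mapsto F(\lambda_1,\cdot)$ has rank at least $n-1$. The evaluations at $(\lambda_1,\lambda_j)$ are then independent for generic $\lambda_2,\dots,\lambda_n$.

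They vanish on the kernel of this map, which has dimension greater than $(n-3)d$. By induction, the remaining evaluations are independent on that kernel. ∎

### A.5 Lemma for Estimating $M_2$

**Lemma A.5.** *Conditionally on the labels, $\mathbb E\widehat M_2=\bar M_2$, and $\|\widehat M_2-\bar M_2\|_{\max}\le\varepsilon$ with probability at least $1-\delta$.*

*Proof.* Order the pairs $(i,t)\in[N]\times\mathcal J$ lexicographically. Write $y_{i,t}=\langle g,\bar u_{i,t}\rangle+\zeta$, where $g$ is the truncated response of trajectory $i$. Given the labels, all noise variables and the inputs of earlier blocks, $\zeta$ is a constant and $x=\bar u_{i,t}$ is standard Gaussian. For every constant $\zeta$,
$$\tfrac12\,\mathbb E\big[(\langle g,x\rangle+\zeta)^2(xx'-I)\big]=gg' .$$
So each entry of $\widehat M_2-\bar M_2$ is an average of $N|\mathcal J|\ge NT/(2L)$ martingale differences.

Given the labels, $y_{i,t}$ is a sum of independent subgaussian variables, so $\|y_{i,t}\|_{L^q}\lesssim\sigma_y\sqrt q$. By Hölder's inequality, each difference has $L^q$ norm $O(q^2\sigma_y^2)$. By (F5), the average has $L^q$ norm $O\big(q^{5/2}\sigma_y^2\sqrt{L/(NT)}\big)$. Apply Markov's inequality with $q=\max\{2,\ln(L^2/\delta)\}$ and take a union bound over the entries. ∎

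### A.6 Results Quoted from the Literature

**(F1)** (Rado, 1942.) Given subspaces $V_k$ and integers $m_k\ge0$, one can choose $m_k$ vectors from each $V_k$, all linearly independent, if and only if $\dim\sum_{k\in S}V_k\ge\sum_{k\in S}m_k$ for every $S$.

**(F2)** (Alexander and Hirschowitz, 1995, plane case.) On polynomials in two variables of total degree at most $d$, vanishing with the gradient at $j$ generic points imposes $\min\{3j,\binom{d+2}2\}$ independent conditions, unless $(d,j)$ is $(2,2)$ or $(4,5)$.

**(F3)** (Massarenti and Mella, 2024, Theorem 1.5.) Let $Y$ be an irreducible complex projective variety of dimension $d$ that spans $\mathbb P^D$. Suppose that its Gauss map is nondegenerate and its $(K+1)$-secant variety has dimension $(K+1)d+K\le D$. Then a general point of its $K$-secant variety lies on exactly one $(K-1)$-plane spanned by $K$ points of $Y$.

**(F4)** Let $Y$ be an irreducible complex projective variety that spans its ambient space. The closure of a general fiber of its Gauss map is a linear space (Griffiths and Harris, 1979). If $K\le\operatorname{codim}Y$, the span of $K$ general points of $Y$ contains no other point of $Y$ (Flenner et al., 1999, Theorem 4.6.14).

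**(F5)** (Rio, 2009.) For martingale differences $D_j$ and $q\ge2$, we have $\|\sum_jD_j\|_{L^q}^2\le(q-1)\sum_j\|D_j\|_{L^q}^2$.
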